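\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QM}[1]{\operatorname{QM}[#1]}
\newcommand{\Pre}[1]{\operatorname{Pre}[#1]}
\newcommand{\Div}{\mathrm{Div}}
\renewcommand{\emptyset}{\varnothing}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Positivstellens\"atze with alternating quantifiers]
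{A Positivstellensatz for the first-order theory\\ of the reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper proves a Positivstellensatz for sets $K$ defined by arbitrarily many alternating universal and existential quantifiers. No compactness, archimedeanness or convexity is assumed. The certificate for $f>0$ on $K$ is a single identity
\[
\tau_1\cdot(f+q_1+\cdots+q_k)=1+\tau_2 .
\]
Here $\tau_1,\tau_2$ lie in the preordering of the constraints. Each $q_i$ is the divergence of a rational vector field that is attached to the $i$th universal quantifier and does not involve the variables quantified later.

The first main result is that such an identity always exists when the universal variables range over an interval and the existential variables are locally bounded. The vector fields live on the product of the interval with a circle. Examples show that both the denominators and the circle are necessary.

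Second, two explicit constraints per universal quantifier bring every first-order formula into this form. The Krivine--Stengle theorem therefore extends to the whole first-order theory of real closed fields, with degrees bounded independently of the coefficients.

Third, in the archimedean case polynomial certificates suffice, for arbitrary compact quantifier sets. This solves the corresponding moment problem and gives one convergent Moment-SOS hierarchy for any number of alternations. The results answer questions of Hu, Klep and Nie.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Positivstellensatz of Krivine and Stengle \cite{Kri,Ste} says that every true universal statement about real polynomial inequalities has a proof consisting of one algebraic identity. This paper looks for such identities when the statement has an arbitrary quantifier prefix. For a tuple $g=(g_1,\ldots,g_s)$ of polynomials and quantifier sets $Q_1,\ldots,Q_k$, consider
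\begin{equation}\label{eq:K}
K=\big\{x\in\R^n:\ \exists z_0\ \forall y_1\in Q_1\ \exists z_1\ \cdots\ \forall y_k\in Q_k\ \exists z_k\quad g(x,y,z)\ge0\big\}.
\end{equation}
Each block $z_i$ ranges over $\R^{m_i}$, and $m_i=0$ is allowed. Here are some instances.
\begin{itemize}
\item If all $m_i=0$, then $K$ is the feasible set of a semi-infinite program.
\item If the $y_i$ are disturbances and the $z_i$ are recourse decisions, then $K$ is the feasible set of a $k$-stage robust optimization problem.
\item If all $Q_i=\R$, then \eqref{eq:K} is a normal form for first-order formulas. Indeed, slack variables in the last block turn any Boolean combination of sign conditions into one equation $p=0$, that is, $-p^2\ge0$.
\end{itemize}
We want a certificate for $f>0$ on $K$ that is written in terms of $g$ and does not refer to a quantifier-free description of $K$.

For one block of universal quantifiers, Hu, Klep and Nie \cite{HKN} fix a measure $\nu$ on the quantifier set. They introduce the quadratic module $\QM{g,\nu}$ of all polynomials
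\begin{equation}\label{eq:HKN}
\sigma_0(x)+\sum_{j}\int\sigma_j(x,y)g_j(x,y)\,\dd\nu(y),
\end{equation}
where the $\sigma_j$ are sums of squares (SOS), and they extend Putinar's theorem \cite{Put} to it under an archimedean hypothesis. Matrix versions, including non-archimedean variants, are due to Guo and Wang \cite{GW}. Jensen-type polynomials are treated in \cite{GGL}. These works concern a single universal block. For existential quantifiers, Klep and Nie \cite{KN} certify containment of projections by lifting polynomials, under archimedean and convexity assumptions. Without convexity, continuous lifts need not exist \cite[Example~3.4]{KN}. On compact sets, semidefinite approximations for one or two blocks are given by Lasserre \cite{Las} and Bach \cite{Bach}.

The last section of \cite{HKN} asks for an analog of the Krivine--Stengle theorem and for an algebraic description of emptiness and compactness. It also singles out the task of finding Positivstellens\"atze and solving moment problems when both kinds of quantifiers occur. To our knowledge, identities of this kind for arbitrary prefixes have so far been available only for Boolean variables. Beyersdorff, Bonacina, Kasche, Mahajan and Spachmann \cite{BBKMS} add to an SOS refutation one term $p\cdot(1-2y)$ for each universal variable $y\in\{0,1\}$, where $p$ depends only on earlier variables. Such a term has mean zero in $y$. The same principle underlies duality by information relaxation in stochastic control \cite{BSS}, and it also makes our certificates sound. The difficulty over the reals is completeness. The values of $y$ that refute a formula may form a set that shrinks at infinity, has no continuous section, or is a single point. In addition, having mean zero must be visible from an algebraic identity.

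\subsection*{Contributions}
Our first contribution is an exact Positivstellensatz for $Q_i=(-1,1)$. Attach to each $y_i$ a point $(u_i,v_i)=(\cos\theta_i,\sin\theta_i)$ of the unit circle, and consider the divergences
\begin{equation}\label{eq:introq}
q_i=\frac{\partial}{\partial y_i}\big((1-y_i^2)\,a_i\big)+\frac{\partial b_i}{\partial\theta_i}.
\end{equation}
Here $a_i,b_i$ are rational functions of $y_i,u_i,v_i$ and the earlier variables, with denominators of the form $1+\text{SOS}$. Suppose that each of $z_1,\ldots,z_k$ is locally bounded in terms of the earlier variables. Theorem~\ref{thm:main} states that $f>0$ on $K$ if and only if
\begin{equation}\label{eq:introcert}
\tau_1\cdot(f+q_1+\cdots+q_k)=1+\tau_2
\end{equation}
for some such $q_i$ and some $\tau_1,\tau_2$ in the preordering of the constraints. The set $K$ may be unbounded. For $k=0$ this is the Krivine--Stengle theorem. For $k>0$ the quantifiers contribute only a linear space of functions, which does not depend on $g$ or $f$.

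Our second contribution removes the boundedness assumption. Theorem~\ref{thm:all} gives the certificate \eqref{eq:introcert} for every first-order formula, after each universal variable is traded for two bounded ones and two explicit constraints. These constraints depend only on the prefix and on the degree of $g$. In particular, every true sentence about the reals has a proof consisting of one identity. The degrees are bounded independently of the coefficients, and the theorem holds over every real closed field (Corollary~\ref{cor:degree}). Examples show that the denominators, the circles and the additional constraints cannot be omitted.

Our third contribution, which is much easier, concerns the archimedean case. There the $q_i$ can be polynomials, and the $Q_i$ can be arbitrary compact sets (Theorem~\ref{thm:arch}). This yields a solution of the $K$-moment problem and a convergent hierarchy of semidefinite programs.

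The core of the paper is Proposition~\ref{prop:key}, which handles one quantifier. We first build a certificate containing square roots, by refining Mostowski's separation theorem \cite{Mos}. We then sum it over all choices of signs of these roots, which makes it rational. The circle supplies weights that suppress every choice of signs but one. This step is close in spirit to Mah\'e's use of signatures to separate connected components \cite{Mah}.

Section~\ref{sc:pre} collects background. Section~\ref{sc:pos} proves the exact Positivstellens\"atze and gives examples. Section~\ref{sc:mom} treats the archimedean case, moment problems and optimization. Open questions are discussed in Section~\ref{sc:con}.

\section{Preliminaries}\label{sc:pre}

\subsection{Notation}
We write $I=(-1,1)$, $J=[-1,1]$ and $\Sc=\{(u,v)\in\R^2:u^2+v^2=1\}$. The derivation $\partial_\theta\coloneqq u\partial_v-v\partial_u$ is tangent to $\Sc$. It is the derivative in $\theta$ when $(u,v)=(\cos\theta,\sin\theta)$. For a nowhere vanishing complex function $\Theta$ and $\partial\in\{\partial_y,\partial_\theta\}$, put $\partial\arg\Theta\coloneqq\operatorname{Im}(\partial\Theta/\Theta)$. Since $\arg\Theta$ exists locally, $\partial_y(\partial_\theta\arg\Theta)=\partial_\theta(\partial_y\arg\Theta)$.

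The cone of SOS polynomials is $\Sigma^2$. The quadratic module of $g$ is $\QM g=\Sigma^2+\sum_j\Sigma^2g_j$. The preordering $\Pre g$ is the quadratic module of all products of the $g_j$. We call $\QM g$ archimedean if for every polynomial $p$ it contains $c+p$ for some $c\in\R$. Two classical theorems will be used.
\begin{itemize}
\item (Krivine--Stengle, see \cite[\S4.4]{BCR}.) A polynomial $p$ is positive on $\{g\ge0\}$ if and only if $\tau_1p=1+\tau_2$ for some $\tau_1,\tau_2\in\Pre g$.
\item (Putinar \cite{Put}.) If $\QM g$ is archimedean and $p>0$ on $\{g\ge0\}$, then $p\in\QM g$.
\end{itemize}
For a tuple $x$ of variables, the ring of regular functions is
\[
\Reg[x]\coloneqq\{p/(1+\sigma):p\in\R[x],\ \sigma\in\Sigma^2\}.
\]
It contains $1/p$ whenever $p$ has no real zero, by the Krivine--Stengle theorem applied to $p^2$.

\subsection{Semialgebraic sets}
Sets defined by first-order formulas are semialgebraic by the Tarski--Seidenberg theorem. We also need the following standard facts; see \cite[\S\S2.3, 2.6, 2.7]{BCR}.
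\begin{enumerate}[label=(F\arabic*)]
\item A closed semialgebraic set is a finite union of sets of the form $\{p_1\ge0,\ldots,p_l\ge0\}$ with polynomials $p_j$.
\item Let $Z\subseteq\R^{n+1}$ be semialgebraic, and let $B$ be a semialgebraic subset of its projection to $\R^n$. Then $B$ is a finite union of locally closed semialgebraic sets, over each of which $Z$ contains the graph of a continuous semialgebraic function.
\item A continuous semialgebraic function on a locally closed semialgebraic set extends, as such a function, to an open semialgebraic neighborhood.
\item Let $Z\subseteq\R^2$ be defined by a prenex formula in at most $L$ variables, free or bound, with real polynomials of degree at most $d$. Let $\mu:[1,\infty)\to[0,\infty)$ be nondecreasing, with graph in the boundary of $Z$. Then there is $c>0$ such that $\mu(t)\le c\,t^{(2d)^{2^L}}$ for all $t\ge1$.
\end{enumerate}
The exponent in (F4) comes from cylindrical algebraic decomposition \cite[Chapter~11]{BPR}. One projection step raises the degree from $d$ to at most $2d^2$. So for large $t$, the point $(t,\mu(t))$ is a zero of one of finitely many nonzero polynomials of degree at most $(2d)^{2^L}$, and Cauchy's bound on roots applies.

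A \emph{gauge} is a function $(2+\|x\|^2)^{-d}$ on $\R^n$, with $d$ a positive integer. It lies in $\Reg[x]$, takes values in $(0,1/2]$, and its reciprocal is a polynomial.

\begin{lemma}\label{lem:gauge}
Let $\Pi\subseteq\R^n\times\R$ be semialgebraic. Suppose that for every compact $C\subseteq\R^n$ there is $t_0>0$ with $C\times(0,t_0)\subseteq\Pi$. Then $\Pi$ contains the graph of a gauge.
\end{lemma}

\begin{proof}
For $\rho\ge2$, let $t(\rho)$ be the largest $t_0\le1$ that works for $C=\{2+\|x\|^2\le\rho\}$. The function $1/t(\rho)$ is semialgebraic and nondecreasing, so it grows at most polynomially. Hence for large $d$ we have $t(\rho)>\rho^{-d}$ for all $\rho\ge2$.
\end{proof}

Thus, if a semialgebraic condition holds for all small constants $t>0$, uniformly for $x$ in compact sets, then it holds for all $x$ once a suitable gauge is substituted for $t$. We never differentiate in $x$, so this substitution commutes with our derivatives. In particular, if a continuous semialgebraic function is positive on a closed semialgebraic subset of $\R^n$ or of $\R^n\times J$, then it exceeds some gauge there.

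\section{Positivstellens\"atze with alternating quantifiers}\label{sc:pos}

\subsection{One universal quantifier}\label{ssc:one}
In this subsection $y$ is a single variable and $A\subseteq\R^n\times J$ is a closed semialgebraic set. Then
\[
A^\forall\coloneqq\{x\in\R^n:\{x\}\times J\subseteq A\}
\]
is closed and semialgebraic.

\begin{prop}\label{prop:key}
If $f\in\Reg[x]$ is positive on $A^\forall$, then there exist $a,b\in\Reg[x,y,u,v]$ such that
\[
f+\partial_y\big((1-y^2)a\big)+\partial_\theta b>0\quad\text{on}\quad A\times\Sc .
\]
\end{prop}

The proof needs three lemmas. As $A$ is closed, adding $\R^n\times\{\pm1\}$ to it does not change $A^\forall$. So we assume $\R^n\times\{\pm1\}\subseteq A$.

Let $\mathcal P$ be the algebra of functions on $\R^{n+1}$ generated by $\Reg[x,y]$ and all $(1+p^2)^{-1/2}$ with $p\in\R[x,y]$. Its elements are smooth and semialgebraic, and it is closed under the substitutions $y=\pm1$. The first lemma is a version of Mostowski's separation theorem with control of a derivative.

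\begin{lemma}\label{lem:switch}
Let $C_0,C_1\subseteq\R^n\times J$ be disjoint closed semialgebraic sets, and let $\eta>0$ be a continuous semialgebraic function on $\R^n$. Then there is $H\in\mathcal P$ with $0\le H\le1$ and
\[
|H-i|\le\eta,\qquad|\partial_yH|\le\eta\qquad\text{on } C_i\quad(i=0,1).
\]
If $C_0$ and $C_1$ are products with $J$, then $H$ can be taken independent of $y$.
\end{lemma}

\begin{proof}
By (F1), $C_1=\{M\ge0\}$ where $M=\max_\alpha\min_jp_{\alpha j}$ for finitely many polynomials $p_{\alpha j}$. There is a gauge $\gamma$ with $M<-\gamma$ on $C_0$. After replacing each $p_{\alpha j}$ by the polynomial $1+p_{\alpha j}/\gamma$, we have $M>0$ on $C_1$ and $M<0$ on $C_0$. For $t>0$, put
\[
\varsigma(\xi)=\frac12\Big(1+\frac{\xi}{\sqrt{1+\xi^2}}\Big),\qquad
H_t=1-\prod_\alpha\Big(1-\prod_j\varsigma(p_{\alpha j}/t)\Big).
\]
Note that $\varsigma'(\xi)=\frac12(1+\xi^2)^{-3/2}$. Let $t\to0$. On a compact set, each $\varsigma(p_{\alpha j}/t)$ lies in $[0,1]$ and has $y$-derivative $O(1/t)$. Near a point where $p_{\alpha j}>0$ (resp.\ $p_{\alpha j}<0$), it is within $O(t^2)$ of $1$ (resp.\ $0$), and its $y$-derivative is $O(t^2)$.

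Near a point of $C_1$, one factor of the outer product is therefore $O(t^2)$ together with its derivative. Near a point of $C_0$, every inner product has such a factor. By the product rule, $H_t-i=O(t^2)$ and $\partial_yH_t=O(t)$ on compact subsets of $C_i$. Lemma~\ref{lem:gauge} gives a gauge $t$ for which the required bounds hold. Then each $p_{\alpha j}/t$ is a polynomial, so $H_t\in\mathcal P$. For the last statement, run the same proof in $\R^n$.
\end{proof}

From now on we use the functions
\begin{equation}\label{eq:chi}
\omega=1-y^2,\qquad\psi=\frac{3y-y^3}{2},\qquad\chi=\frac{\omega^2}{\omega^2+t}\quad(t>0).
\end{equation}
They satisfy $\psi(\pm1)=\pm1$, $\psi'=\frac32\omega$, and
\begin{equation}\label{eq:dchi}
\partial_y\chi=-(1-\chi)\frac{4y\omega}{\omega^2+t},\qquad|\omega\,\partial_y\chi|=4|y|\chi(1-\chi)\le1\quad\text{on } J.
\end{equation}

\begin{lemma}\label{lem:G}
If $f\in\Reg[x]$ is positive on $A^\forall$, then there is $U\in\mathcal P$ such that $G=f\psi+\omega^2U$ satisfies $\partial_yG\ge0$ on $A$.
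\end{lemma}

\begin{proof}
Choose a gauge $\delta$ with $f>\delta$ on $A^\forall$. The closed set $B=\{f\le\delta\}$ is disjoint from $A^\forall$. If $B=\emptyset$, take $U=0$. Otherwise we let $G$ drop in the gaps of $A$ over $B$.

\emph{Step 1: locating the gaps.} The set $Z=(\R^n\times I)\setminus A$ is open, and its projection contains $B$. By (F2) and (F3), $B$ is covered by open semialgebraic sets $O_1,\ldots,O_M$ carrying continuous semialgebraic functions $\phi_\ell:O_\ell\to I$ with graphs in $Z$. Put $d_\ell(x)=\min\{1,\operatorname{dist}(x,\R^n\setminus O_\ell)\}$, and choose a gauge $\gamma$ with $\max_\ell d_\ell>2\gamma$ on $B$. The closed set $Y_\ell=\{d_\ell\ge\gamma\}$ lies in $O_\ell$. The part of $A$ over $Y_\ell$ is the disjoint union of the closed sets
\begin{align*}
C_{\ell,0}&=\{(x,y)\in A:x\in Y_\ell,\ y\le\phi_\ell(x)\}\supseteq Y_\ell\times\{-1\},\\
C_{\ell,1}&=\{(x,y)\in A:x\in Y_\ell,\ y\ge\phi_\ell(x)\}\supseteq Y_\ell\times\{1\}.
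\end{align*}

\emph{Step 2: a function that increases on $A$.} Let $\Lambda=4(2+f^2)$ and $\eta=\delta/(8M\Lambda)$, so $\eta\le1/4$. Lemma~\ref{lem:switch} for $C_{\ell,0},C_{\ell,1},\eta$ gives a function $H_\ell$. A second application gives $F_\ell\in\mathcal P$, independent of $y$, with $0\le F_\ell\le1$ and
\[
F_\ell\ge\frac12\ \text{ on }\{d_\ell\ge2\gamma\},\qquad
F_\ell\le\frac{\eta}{1+\max_{y\in J}|\partial_yH_\ell|}\ \text{ on }\{d_\ell\le\gamma\}.
\]
Write $[H]=H(x,1)-H(x,-1)$. Considering $x\in Y_\ell$ and $x\notin Y_\ell$ separately, we get $|\partial_y(F_\ell H_\ell)|\le\eta$ on $A$ and $[F_\ell H_\ell]\ge-\eta$ on $\R^n$. Moreover, $[F_\ell H_\ell]\ge1/4$ where $d_\ell\ge2\gamma$. Hence
\[
G_0=\frac\delta4\,y-\Lambda\sum_{\ell=1}^MF_\ell H_\ell
\]
satisfies $\partial_yG_0\ge\delta/8$ on $A$. Outside $B$ we have $[G_0]<\delta<2f$. On $B$ we have $[G_0]<\delta-2-f^2<2f$. After subtracting $\frac12\big(G_0(x,1)+G_0(x,-1)\big)$ from $G_0$, we therefore have
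\begin{equation}\label{eq:ends}
y\,(f\psi-G_0)>0\quad\text{on}\quad\R^n\times\{\pm1\}.
\end{equation}

\emph{Step 3: the boundary values.} Put $G=f\psi+\chi\,(G_0-f\psi)$. By \eqref{eq:dchi},
\[
\partial_yG=\chi\,\partial_yG_0+(1-\chi)\,\omega\Big(\frac32f+\frac{4y(f\psi-G_0)}{\omega^2+t}\Big).
\]
Let $(x,y)\in A$ with $x$ in a fixed compact set. By \eqref{eq:ends}, there is $\omega_0>0$ such that the last factor is positive whenever $\omega\le\omega_0$ and $t\le\omega_0$. There $\partial_yG\ge0$. Where $\omega\ge\omega_0$, the function $\partial_yG$ tends uniformly to $\partial_yG_0\ge\delta/8$ as $t\to0$. By Lemma~\ref{lem:gauge}, $\partial_yG\ge0$ on $A$ for some gauge $t$. Then $U=(G_0-f\psi)/(\omega^2+t)$ lies in $\mathcal P$.
\end{proof}

The next lemma provides the weights that tell the positive square roots from their conjugates. Let $\Gamma=(J\setminus\{0\})^l$ with $l\ge1$. Subscripts $\theta$ denote derivatives.

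\begin{lemma}\label{lem:select}
There is a polynomial $h(r,u)$ with the following properties for $r\in\Gamma$.
\begin{enumerate}[label=(\roman*)]
\item If some $r_j<0$, then $h$ has no zero on $\Sc$.
\item If all $r_j>0$, then $h_\theta^2-hh_{\theta\theta}>0$ on $\Sc$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
c_0=1,\quad c_j=c_{j-1}^2r_j/6,\qquad h_0=u,\quad h_j=h_{j-1}^2-c_j,\qquad h=h_l .
\]
Suppose $|h_j|\le|c_j|/2$ at a real $u$, with $j\ge1$. Then $h_{j-1}^2=c_j+h_j$ forces $c_j>0$ and
\[
|h_{j-1}|\le\sqrt{3c_j/2}\le|c_{j-1}|/2 .
\]
By downward induction, a real zero of $h$ forces all $r_j>0$. This proves (i).

Now let all $r_j>0$. Each value of $h_j$ in $[-c_j/2,c_j/2]$ comes from two distinct values of $h_{j-1}$ in $[-c_{j-1}/2,c_{j-1}/2]$. So $h=\prod_i(u-\rho_i)$ with $2^l$ distinct roots $\rho_i\in[-\frac12,\frac12]$. Differentiating $\log|h|$ twice in $\theta$ gives
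\[
h_\theta^2-hh_{\theta\theta}=\sum_i(1-\rho_iu)\prod_{j\ne i}(u-\rho_j)^2>0\quad\text{on }\Sc. \qedhere
\]
\end{proof}

For $r\in\Gamma$ and $\eps>0$, the complex polynomial $\Theta(r,\eps)\coloneqq\eps h_\theta+\ii h$ thus has no zero on $\Sc$, and
\begin{equation}\label{eq:kappa}
\partial_\theta\arg\Theta(r,\eps)=\frac{\eps\,(h_\theta^2-hh_{\theta\theta})}{\eps^2h_\theta^2+h^2}.
\end{equation}
If all $r_j>0$, then \eqref{eq:kappa} is positive, and so is the winding number of $\Theta$. Otherwise $\Theta$ stays in a half-plane, its winding number is zero, and \eqref{eq:kappa} is $O(\eps)$ locally uniformly in $r$.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Choose a gauge $\delta$ such that $f_1=f-\delta$ is positive on $A^\forall$, and apply Lemma~\ref{lem:G} to $f_1$. Write the resulting $U$ as a polynomial $\mathsf U(r)$, with coefficients in $\Reg[x,y]$, in finitely many radicals $r_j=(1+p_j^2)^{-1/2}$. We may assume that their number $l$ is positive. Below, $e$ runs over $\{\pm1\}^l$ and $er=(e_1r_1,\ldots,e_lr_l)$.

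\emph{Step 1: a homotopy.} The product $\prod_e\Theta(e,1)$ has some winding number $N\ge1$ on $\Sc$. Hence
\[
\Xi_0=(u-\ii v)^N\prod_e\Theta(e,1)
\]
has a continuous logarithm on $\Sc$. Approximate $\exp((1-\xi)\log\Xi_0)$ uniformly on $[0,1]\times\Sc$ by a complex polynomial in $(\xi,u,v)$. Then restore the values at $\xi=0,1$ by a small correction that is affine in $\xi$. This gives a polynomial $\Xi(\xi)=\Xi(\xi,u,v)$ with no zero on $[0,1]\times\Sc$ such that $\Xi(0)=\Xi_0$ and $\Xi(1)=1$.

\emph{Step 2: the vector field.} Let $\chi$ be as in \eqref{eq:chi} for $t>0$, and let $\chi\equiv1$ for $t=0$. Deform the radicals to $r_j=(1+\chi^2p_j^2)^{-1/2}$. For $\eps>0$, put
\[
G_e=f_1\psi+\omega^2\,\mathsf U(er),\qquad\Theta_e=\Theta(er,\,1-\chi+\chi\eps).
\]
On $X=\R^{n+1}\times\Sc$, define
\begin{align*}
\alpha&=\frac1N\Big(\sum_eG_e\,\partial_\theta\arg\Theta_e-f_1\psi\,\partial_\theta\arg\Xi(\chi)\Big)-f_1y,\\
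\beta&=-\frac1N\Big(\sum_eG_e\,\partial_y\arg\Theta_e-f_1\psi\,\partial_y\arg\Xi(\chi)\Big).
\end{align*}
The mixed derivatives cancel in the divergence, so
\begin{equation}\label{eq:E}
\begin{gathered}
f+\partial_y\alpha+\partial_\theta\beta=\delta+E_t/N,\quad\text{where}\\
E_t=\sum_e\partial_yG_e\,\partial_\theta\arg\Theta_e-\frac32f_1\omega\,\partial_\theta\arg\Xi(\chi).
\end{gathered}
\end{equation}
If $t>0$ and $y=\pm1$, then $\chi=0$, all $r_j=1$, and $G_e=f_1\psi=f_1y$. The definition of $\Xi_0$ now gives
\begin{equation}\label{eq:flux}
\alpha=0\quad\text{for}\quad y=\pm1.
\end{equation}

\emph{Step 3: positivity.} First let $t=0$. The last term of $E_0$ vanishes. For $e=(1,\ldots,1)$, the function $G_e$ is the $G$ of Lemma~\ref{lem:G} and \eqref{eq:kappa} is positive. So this summand is nonnegative on $A\times\Sc$. All other summands are $O(\eps)$ on $C\times J\times\Sc$, for every compact $C\subseteq\R^n$. By Lemma~\ref{lem:gauge}, we can fix a gauge $\eps$ such that $E_0>-\delta/2$ on $A\times\Sc$.

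We claim that $E_t\to E_0$ uniformly on $C\times J\times\Sc$ as $t\to0$. By the chain rule,
\[
E_t=\omega\,\big(E'+\omega\,\partial_y\chi\cdot E''\big),
\]
where $E',E''$ are continuous functions of $(x,y,\theta,\chi)\in C\times J\times\Sc\times[0,1]$ that do not otherwise depend on $t$. By \eqref{eq:dchi}, $|E_t|\le c\,\omega$ with $c$ independent of $t\ge0$. For each $\omega_0>0$, we have $\chi\to1$ and $\partial_y\chi\to0$ uniformly where $\omega\ge\omega_0$. The claim follows. By Lemma~\ref{lem:gauge}, fix a gauge $t$ with $|E_t-E_0|<\delta/2$ on $\R^n\times J\times\Sc$. Then $\delta+E_t/N>0$ on $A\times\Sc$.

\emph{Step 4: rationality.} The functions $\chi$, $\eps$, $r_j^2$ and $(\partial_yr_j)/r_j$ now lie in $\Reg[x,y]$. So the summand of $\alpha$ with index $e$ has the form $\Phi(er)/\Psi(er)$. Here $\Phi,\Psi$ are polynomials with coefficients in $\Reg[x,y][u,v]$ that do not depend on $e$, and $\Psi(er)=|\Theta_e|^2>0$ on $X$. The same holds for $\beta$. Bring the sum to the common denominator $\prod_e\Psi(er)$. Numerator and denominator are invariant under all sign changes, so they are polynomials in the $r_j^2$. The terms with $\Xi$ contain no radicals. Hence $\alpha=\alpha_1/\Delta$ and $\beta=\beta_1/\Delta$ on $X$, with $\alpha_1,\beta_1,\Delta\in\R[x,y,u,v]$ and $\Delta$ nowhere zero on $X$.

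Divide $\alpha_1$ by $1-y^2$, with quotient $\alpha_2$. The remainder is affine in $y$, so it vanishes on $X$ by \eqref{eq:flux}. The functions
\[
a=\frac{\alpha_2\Delta}{\Delta^2+(1-u^2-v^2)^2},\qquad b=\frac{\beta_1\Delta}{\Delta^2+(1-u^2-v^2)^2}
\]
lie in $\Reg[x,y,u,v]$, and on $X$ they satisfy $(1-y^2)a=\alpha$ and $b=\beta$. Since $\partial_y$ and $\partial_\theta$ are tangent to $X$, the proposition follows from \eqref{eq:E} and Step~3.
\end{proof}

\subsection{The Positivstellensatz}\label{ssc:main}
Let $K$ be as in \eqref{eq:K} with $Q_1=\cdots=Q_k=I$. Consecutive universal variables correspond to empty blocks $z_i$. Write
\[
\xi_i=(x,z_0,y_1,z_1,\ldots,y_i,z_i),
\]
and let $P_i$ be the open set of all $\xi_i$ with $y_1,\ldots,y_i\in I$.

\begin{assum}\label{ass:bdd}
For $i=1,\ldots,k$ there is a continuous function $\rho_i$ on $P_{i-1}\times I$ such that $\|z_i\|\le\rho_i(\xi_{i-1},y_i)$ whenever $\xi_k\in P_k$ and $g(\xi_k)\ge0$.
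\end{assum}

Nothing is required of $x$ or $z_0$. The assumption is void when there are only universal quantifiers.

Introduce variables $w_i=(u_i,v_i)$ and put $\partial_{\theta_i}=u_i\partial_{v_i}-v_i\partial_{u_i}$. Define the linear spaces
\begin{gather*}
\Div_i\coloneqq\big\{\partial_{y_i}\big((1-y_i^2)a\big)+\partial_{\theta_i}b\ :\ a,b\in\Reg[\xi_{i-1},y_i,w_1,\ldots,w_i]\big\},\\
\Div\coloneqq\Div_1+\cdots+\Div_k .
\end{gather*}
Let $T(g)\subseteq\R[x,y,z,w]$ be the preordering generated by $g$ and by all $1-y_i^2$ and $\pm(1-u_i^2-v_i^2)$. These generators define the set
\[
S=\{(x,y,z,w):g(x,y,z)\ge0,\ y\in J^k,\ w\in\Sc^k\}.
\]

\begin{theorem}\label{thm:main}
Let $K$ be as in \eqref{eq:K} with all $Q_i=I$, and suppose Assumption~\ref{ass:bdd} holds. For $f\in\R[x]$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $f>0$ on $K$;
\item $f+q>0$ on $S$ for some $q\in\Div$;
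\item $\tau_1(f+q)=1+\tau_2$ for some $q\in\Div$ and $\tau_1,\tau_2\in T(g)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). For the converse, write $f+q=p/(1+\sigma)$ with $\sigma\in\Sigma^2$ and apply the Krivine--Stengle theorem to $p$.

Let $W_k=\{\xi_k\in P_k:g\ge0\}$, and define downwards
\[
V_i=\{(\xi_{i-1},y_i):\exists z_i\ \ \xi_i\in W_i\},\qquad
W_{i-1}=\{\xi_{i-1}:\{\xi_{i-1}\}\times I\subseteq V_i\}.
\]
These sets are semialgebraic, and $K$ is the projection of $W_0$.

(ii)$\Rightarrow$(i). Write $q=\sum_iq_i$ with $q_i\in\Div_i$. Given $x\in K$, choose $z_0$ with $\xi_0\in W_0$. Suppose $\xi_{i-1}\in W_{i-1}$ and $w_1,\ldots,w_{i-1}\in\Sc$ have been chosen. The integral of $q_i$ over $(y_i,\theta_i)\in I\times[0,2\pi]$ is zero. So we can choose $(y_i,w_i)\in I\times\Sc$ with $q_i\le0$, and then $z_i$ with $\xi_i\in W_i$. Later choices do not change the value of $q_i$. We end at a point of $S$, where $f(x)\ge f+q>0$.

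(i)$\Rightarrow$(ii). Every point of $W_i$ extends to a point of $W_k$, so $\|z_i\|\le\rho_i$ on $W_i$. If $W_i$ is closed in $P_i$, this bound shows that $V_i$ is closed in $P_{i-1}\times I$, and then $W_{i-1}$ is closed in $P_{i-1}$. By downward induction these statements hold for all $i$. Adding the topological boundaries gives closed semialgebraic sets
\[
\widehat W_i=W_i\cup\operatorname{bd}P_i,\qquad\widehat V_i=V_i\cup\operatorname{bd}(P_{i-1}\times I).
\]
They satisfy
\[
\widehat W_0=W_0,\qquad(\widehat V_i)^\forall=\widehat W_{i-1},\qquad\widehat W_i\subseteq\widehat V_i\times\R^{m_i},\qquad S\subseteq\widehat W_k\times\Sc^k .
\]
We construct $q_i\in\Div_i$ such that $f_i=f+q_1+\cdots+q_i$ is positive on $\widehat W_i\times\Sc^i$. For $i=0$ this is (i). Given $f_{i-1}$, apply Proposition~\ref{prop:key} to it, with $(\xi_{i-1},w_1,\ldots,w_{i-1})$ in the role of $x$ and with $A=\widehat V_i\times\Sc^{i-1}$. Here $A^\forall=\widehat W_{i-1}\times\Sc^{i-1}$. We obtain $q_i\in\Div_i$ with $f_i>0$ on $\widehat V_i\times\Sc^i$, hence on $\widehat W_i\times\Sc^i$. The case $i=k$ gives (ii).
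\end{proof}

If there are no existential variables, the average of $f+q$ over $J^k\times\Sc^k$ is $f$. Then (ii) represents $f$ as the integral of a rational function that is positive where $g\ge0$, in direct analogy with \eqref{eq:HKN}.

\subsection{Arbitrary formulas}\label{ssc:all}
Now let $Q_1=\cdots=Q_k=\R$, with no assumption on $g$. We rewrite \eqref{eq:K} so that Assumption~\ref{ass:bdd} holds. In the new formula, a bound $c_{i-1}$ for $z_i$ must be announced in advance. In return, $y_i$ may be perturbed by an amount that decreases with the size of $z_i$. Schaefer and \v Stefankovi\v c use {\L}ojasiewicz inequalities in a related way to make sentences strict and bounded \cite[\S2]{SS}.

Let $d\ge2$ be a bound for the degrees of the $g_j$. Put $L=m_0+\cdots+m_k+4k+3$ and
\[
d_0=d,\qquad d_{j+1}=(6d_j)^{2^L},\qquad D_i=d_{2(k-i)+1},\qquad E_i=d_{2(k-i)+2}.
\]
Introduce scalar variables $c_0,\ldots,c_k$ and $y_i',y_i''$ for $i=1,\ldots,k$. Write $\zeta_i=(z_i,c_i)$, $\langle\zeta\rangle=1+\|\zeta\|^2$ and $\beta_i=(1+y_i'')/2$. Let $\hat g$ consist of $g$ and the $2k$ polynomials
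\begin{equation}\label{eq:extra}
g_i'=\beta_i^4-\langle\zeta_i\rangle^{D_i}(\beta_iy_i-y_i')^2,\qquad
g_i''=c_{i-1}-\beta_i^{E_i}\langle\zeta_i\rangle .
\end{equation}
Consider the formula
\begin{equation}\label{eq:hatK}
\exists\zeta_0\ \ \forall y_1',y_1''\in I\ \ \exists y_1,\zeta_1\ \cdots\ \forall y_k',y_k''\in I\ \ \exists y_k,\zeta_k\quad\hat g\ge0 .
\end{equation}

\begin{prop}\label{prop:reduce}
The formula \eqref{eq:hatK} satisfies Assumption~\ref{ass:bdd} and defines $K$.
\end{prop}

\begin{proof}
The constraints give $|y_i|\le2/\beta_i$ and $\langle\zeta_i\rangle\le c_{i-1}\beta_i^{-E_i}$. So the assumption holds.

Let $\Phi_k$ be the condition $g\ge0$, and let $\Phi_{i-1}$ be the formula
\[
\forall y_i',y_i''\in I\ \ \exists y_i,\zeta_i\quad\big(g_i'\ge0,\ g_i''\ge0,\ \Phi_i\big).
\]
Then \eqref{eq:hatK} is equivalent to $\exists\zeta_0\,\Phi_0$. The free variables of $\Phi_i$ are among $\xi_i,c_i$, and its polynomials have degree at most $3d_{2(k-i)}$. By the above bounds and downward induction, each $\Phi_i$ defines a closed set. It suffices to prove
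\begin{equation}\label{eq:swap}
\exists c_{i-1}\ \Phi_{i-1}\quad\Longleftrightarrow\quad\forall y_i\in\R\ \ \exists z_i\ \exists c_i\ \Phi_i ,
\end{equation}
since applying this for $i=1,\ldots,k$ turns \eqref{eq:hatK} into \eqref{eq:K}. Fix $\xi_{i-1}$ and drop the index $i$. Let $W$ be the closed set of all $(y,\zeta)$ satisfying $\Phi_i$.

Suppose the right side of \eqref{eq:swap} fails, so that $W$ has no point with $y=y^*$, for some $y^*\in\R$. For $t\ge1$, let
\[
\mu(t)=\sup\{(y-y^*)^{-2}:(y,\zeta)\in W,\ \langle\zeta\rangle\le t\},\qquad\sup\emptyset=0 .
\]
This is finite because $W$ is closed, and it is nondecreasing. Its graph lies in the boundary of the set
\[
\{(t,\lambda):\lambda\le0\ \text{ or }\ \exists(y,\zeta)\in W\ \ \langle\zeta\rangle\le t,\ \lambda(y-y^*)^2\le1\}.
\]
This description has at most $L$ variables and degree at most $3d_{2(k-i)}$. By (F4), $\mu(t)\le c\,t^D$. Therefore $\langle\zeta\rangle^D(y-y^*)^2\ge1/c$ on $W$. Choose $\beta\in(0,1)$ so small that $\beta^2<1/c$ and $y'=\beta y^*\in I$. Then $g'<0$ on all of $W$. So $\Phi_{i-1}$ fails for every $c_{i-1}$.

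Suppose the right side of \eqref{eq:swap} holds. For $t\ge1$, let $\mu(t)$ be the infimum of all $\lambda$ such that
\begin{equation}\label{eq:mu2}
\forall(\beta,y')\in[1/t,1]\times J\quad\exists(y,\zeta)\in W\quad g'\ge0,\ \langle\zeta\rangle\le\lambda .
\end{equation}
For each $(\beta,y')$ there is a point of $W$ with $y=y'/\beta$. It has $g'=\beta^4>0$, so it also serves all nearby $(\beta,y')$. By compactness $\mu(t)$ is finite, and it is nondecreasing. Formula \eqref{eq:mu2} has at most $L$ variables and degree at most $3D$. By (F4), $\mu(t)\le c\,t^E$. Taking $t=1/\beta$ shows that $\Phi_{i-1}$ holds with $c_{i-1}=c+1$.
\end{proof}

Let $\widehat{\Div}$ and $T(\hat g)$ be the space of divergences and the preordering that Subsection~\ref{ssc:main} attaches to \eqref{eq:hatK}. Its universal variables are the $y_i'$ and $y_i''$. Theorem~\ref{thm:main} and Proposition~\ref{prop:reduce} give the Positivstellensatz for arbitrary formulas.

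\begin{theorem}\label{thm:all}
Let $K$ be as in \eqref{eq:K} with all $Q_i=\R$, and let $g$ be any tuple of polynomials. A polynomial $f\in\R[x]$ is positive on $K$ if and only if
\begin{equation}\label{eq:cert}
\tau_1(f+q)=1+\tau_2\quad\text{for some}\quad q\in\widehat{\Div},\quad\tau_1,\tau_2\in T(\hat g).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:empty}
In the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:all}:
\begin{enumerate}[label=(\roman*)]
\item $K=\emptyset$ if and only if $f=-1$ has a certificate;
\item $K$ is bounded if and only if $c-\|x\|^2$ has a certificate for some $c\in\R$;
\item $f\ge0$ on $K$ if and only if $-1$ has a certificate after a variable $t$ is added to $z_0$ and the polynomial $-1-t^2f$ is added to $g$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) are immediate. The formula in (iii) defines $K\cap\{f<0\}$.
\end{proof}

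For $n=0$, part (i) says that a first-order sentence is false exactly when it is refuted by one identity. It also certifies any containment between projections of semialgebraic sets, the problem of \cite{KN}, without convexity or compactness. If $m_0=0$ in Theorem~\ref{thm:main}, then $K=W_0$ is closed, so (ii) characterizes compactness.

\begin{corollary}\label{cor:degree}
Fix $n,k,m_0,\ldots,m_k,s$ and $d$. There is $B\in\N$ with the following property. If $f$ and the $g_j$ have degree at most $d$ and $f>0$ on $K$, then \eqref{eq:cert} holds with all numerators, denominators and sums of squares of degree at most $B$. Theorem~\ref{thm:all} is valid, with the same $B$, over every real closed field.
\end{corollary}

\begin{proof}
Let $\gamma$ be the vector of coefficients of $(f,g)$. The set of $\gamma$ for which $f_\gamma>0$ on $K_\gamma$ is semialgebraic. So it equals $\{\gamma:\exists\gamma'\ p(\gamma,\gamma')=0\}$ for a polynomial $p$. Regard $(\gamma,\gamma',x)$ as the free variables of \eqref{eq:hatK}, and add the constraint $-p^2\ge0$. Assumption~\ref{ass:bdd} still holds. By Proposition~\ref{prop:reduce}, the resulting set is $\{p=0,\ x\in K_\gamma\}$, and $f_\gamma(x)$ is positive on it. Theorem~\ref{thm:main} gives one identity. Its specializations at the zeros of $p$ are the required certificates, since sums of squares remain sums of squares. This gives $B$.

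For each fixed degree, the existence of a certificate is a first-order condition on $\gamma$. Both implications therefore pass to all real closed fields by Tarski's transfer principle.
\end{proof}

\subsection{Some illustrative examples}\label{ssc:ex}
In the following examples $k=1$ and $Q_1=I$.

\begin{example}[Denominators are necessary]\label{ex:den}
Let $g=x^2y^2-1$, with no existential variables. Then $K=\emptyset$. For $a=-2x^2y/(1+2x^2y^2)$ and $q=\partial_y((1-y^2)a)$, a certificate is
\[
(1+2x^2y^2)^2\,(-1+q)=(1+2x^2)(1+2g).
\]
No polynomial $q$ of mean zero in $y$ works. Indeed, let $F\in\R[x,y]$ be nonzero and nonnegative on $\{g\ge0,\ y\in J\}$. Letting $x\to\infty$ shows that its leading coefficient in $x$ is nonnegative on $J$. So $\int_JF\,\dd y$ has a positive leading coefficient, and it cannot equal $-2$.

For the Lebesgue measure $\nu$ on $J$, the same argument shows that all nonzero elements of the preordering generated by $\QM{g,\nu}$ have positive leading coefficients. This preordering misses $-1$, although $K$ is empty. So the literal analog of Schm\"udgen's theorem \cite{Sch91} for \eqref{eq:HKN} is false.
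\end{example}

\begin{example}[The circle is necessary]\label{ex:circle}
Let $g=x_1-1+x_2^2y^2$ and $f=x_1$. Then $K=\{x_1\ge1\}$. Put
\begin{gather*}
\Lambda=4(1+x_2^2),\qquad\lambda=\Lambda x_2^2,\qquad\Delta=1+\lambda(y^2u^2+v^2),\\
a=\frac{\lambda yu^2}{\Delta},\qquad b=\frac{\lambda(1+\lambda)y^2uv}{(1+\lambda y^2)\Delta},\qquad R=\frac{1+\lambda}{(1+\lambda y^2)\Delta}.
\end{gather*}
Differentiation gives $\partial_y((1-y^2)a)+\partial_\theta b=R-1$ for $(u,v)\in\Sc$. Multiplying $a$ and $b$ by $x_1-\frac12$ yields $q\in\Div$ with
\[
f+q=\tfrac12+\big(x_1-\tfrac12\big)R\quad\text{on }S .
\]
This is positive if $x_1\ge\frac12$. At points of $S$ with $x_1<\frac12$, we have $\Delta\ge1+\lambda y^2>\Lambda(1-x_1)$ and $1+\lambda\le\Lambda^2/4$. So $R<1/(4(1-x_1)^2)$, and again $f+q>0$.

Suppose there were a certificate without $u,v$. Then for some $V\in(1-y^2)\Reg[x,y]$, the function $G=x_1y+V$ would satisfy $\partial_yG>0$ on $\{g\ge0,\ y\in J\}$. Note that $G=\pm x_1$ at $y=\pm1$. For $x_1\in[1,2]$ this gives $|G|\le2$ for all $x_2$ and all $y\in J$. Expand $G$ in powers of $1/x_2$ over $\R(x_1,y)$. The bound shows that $G_\infty=\lim_{x_2\to\infty}G$ exists outside an algebraic curve and is a rational function of $(x_1,y)$. It also shows that $y$ does not divide the reduced denominator of $G_\infty$. Hence $G_\infty(x_1,\cdot)$ is continuous at $y=0$ for all but finitely many $x_1$. But for $x_1<0$, monotonicity on the two intervals where $g\ge0$ gives $G_\infty\ge|x_1|$ for $-1<y<0$ and $G_\infty\le-|x_1|$ for $0<y<1$. This is a contradiction.
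\end{example}

\begin{example}[Assumption~\ref{ass:bdd} cannot be dropped]
The sentence $\forall y\in I\ \exists z\ \ {-(yz-1)^2}\ge0$ is false, and only $y=0$ refutes it. If $-1+q>0$ on $S$, then $q>1$ for all $y\in J\setminus\{0\}$. This is impossible for a function of mean zero. So some modification such as \eqref{eq:extra} is needed for general formulas.
\end{example}

\section{Moment problems with alternating quantifiers}\label{sc:mom}

\subsection{The archimedean case}
In this section each $y_i$ is a tuple of variables, and $Q_i$ is any nonempty compact set, possibly not semialgebraic. Fix a probability measure $\nu_i$ with support $Q_i$. Put
\[
\mathcal N_i\coloneqq\Big\{q\in\R[\xi_{i-1},y_i]:\int q\,\dd\nu_i(y_i)=0\Big\},\qquad\mathcal N\coloneqq\mathcal N_1+\cdots+\mathcal N_k .
\]
For the uniform measure on $J$, the space $\mathcal N_i$ consists of the divergences $\partial_{y_i}((1-y_i^2)a)$ with polynomial $a$.

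\begin{theorem}\label{thm:arch}
Let $K$ be as in \eqref{eq:K} with compact $Q_i$, and suppose $\QM g\subseteq\R[x,y,z]$ is archimedean. If $f\in\R[x]$ is positive on $K$, then $f\in\QM g+\mathcal N$. Conversely, every $f\in\R[x]$ in this cone is nonnegative on $K$.
\end{theorem}

\begin{proof}
Let $W_k=\{g\ge0\}$, and define $V_i$ and $W_{i-1}$ as in the proof of Theorem~\ref{thm:main}, with $Q_i$ in place of $I$. All these sets are compact. The converse statement is proved as (ii)$\Rightarrow$(i) there.

Suppose a polynomial $f_{i-1}(\xi_{i-1})$ is positive on $W_{i-1}$. Let $\phi=\min\{1,\operatorname{dist}(\cdot,V_i)\}$ and $\bar\phi=\int\phi\,\dd\nu_i(y_i)$. Since $\nu_i$ has support $Q_i$, the continuous function $\bar\phi\ge0$ vanishes exactly on $W_{i-1}$. As $\phi=0$ on the compact set $V_i$, we get
\[
f_{i-1}+\lambda(\bar\phi-\phi)>0\quad\text{on }V_i
\]
for large $\lambda$. This remains true when $\phi$ is replaced by a polynomial that is uniformly close to it on a large ball. Then $q_i=\lambda(\bar\phi-\phi)$ lies in $\mathcal N_i$, and $f_i=f_{i-1}+q_i$ is positive on $W_i$. Starting from $f_0=f$, we reach $f_k>0$ on $\{g\ge0\}$. Putinar's theorem gives $f_k\in\QM g$.
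\end{proof}

\subsection{The moment problem}
A multisequence $\mathsf m=(\mathsf m_\alpha)_{\alpha\in\N^n}$ is a $K$-moment sequence if $\mathsf m_\alpha=\int x^\alpha\,\dd\mu$ for a finite nonnegative Borel measure $\mu$ on $K$. Its Riesz functional is the linear map $\mathscr R_{\mathsf m}:x^\alpha\mapsto\mathsf m_\alpha$.

\begin{theorem}\label{thm:mom}
Under the hypotheses of Theorem~\ref{thm:arch}, $\mathsf m$ is a $K$-moment sequence if and only if $\mathscr R_{\mathsf m}$ extends to a linear functional on $\R[x,y,z]$ that is nonnegative on $\QM g$ and zero on $\mathcal N$.
\end{theorem}

\begin{proof}
Let $\mathcal C=\QM g+\mathcal N$. Suppose the extension exists and $f\ge0$ on $K$. Then $f+\eps\in\mathcal C$ for all $\eps>0$, so $\mathscr R_{\mathsf m}(f)\ge0$. Since $K$ is closed, the Riesz--Haviland theorem \cite[Chapter~1]{Sch17} gives a representing measure on $K$.

Conversely, if $\mathsf m$ is a $K$-moment sequence, then $\mathscr R_{\mathsf m}\ge0$ on $\mathcal C\cap\R[x]$. Archimedeanness gives $\R[x,y,z]=\R[x]+\mathcal C$. By M.~Riesz's extension theorem, $\mathscr R_{\mathsf m}$ has an extension that is nonnegative on $\mathcal C$. Such an extension vanishes on the subspace $\mathcal N$.
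\end{proof}

\subsection{Multistage optimization}
Let $f_{\min}$ be the minimum of $f$ on $K\ne\emptyset$. With the subscript $2d$ denoting the usual truncation by degree, put
\[
\gamma_d\coloneqq\sup\{\gamma\in\R:f-\gamma\in\QM g_{2d}+\mathcal N_{2d}\}.
\]
This is one semidefinite program, whose data are $f$, $g$ and finitely many moments of the $\nu_i$. Under the hypotheses of Theorem~\ref{thm:arch}, $\gamma_d\le f_{\min}$, and every $\gamma<f_{\min}$ is feasible for large $d$. So $\gamma_d$ increases to $f_{\min}$ for any number of stages, even when no continuous decision rule for the $z_i$ exists.

\section{Conclusions and Discussions}\label{sc:con}

The Krivine--Stengle Positivstellensatz extends to all first-order formulas over real closed fields (Theorems~\ref{thm:main} and~\ref{thm:all}). A universal quantifier contributes a space of rational divergences, and the order of the quantifiers is recorded by the variables on which these may depend. In the archimedean case polynomials suffice, and the moment problem has a matching solution (Theorems~\ref{thm:arch} and~\ref{thm:mom}).

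Several questions remain open. Like the classical proof, ours uses the Tarski--Seidenberg theorem to show that a certificate exists, and we make no claim about efficiency. Corollary~\ref{cor:degree} gives no explicit value for $B$. Is there an elementary recursive bound, as there is without quantifiers \cite{LPR}? The functions $q$ in Theorem~\ref{thm:main}(ii) form a convex set, but the search for a certificate is a semidefinite program only after $\tau_1$, the denominators and the degrees are fixed. It would be useful to know classes of formulas for which these can be read off from $g$. Finally, we use one circle for each universal variable. We do not know whether a single circle can serve all of them.

\end{document}
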